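\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\dotp}[2]{\langle #1,\,#2\rangle}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dhead}{d_{\mathrm{head}}}
\newcommand{\OmegaT}{\tilde\Omega}
\newcommand{\Lip}{\mathrm{Lip}_C^\sigma(\tilde\Omega)}

\title{A Short Proof that Transformers are\\ Universal In-context Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
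\maketitle

\begin{abstract}
A transformer sends each token to an output that depends on a context, and contexts of all lengths can be treated together by viewing them as probability measures. Furuya, de Hoop and Peyr\'e proved that every continuous in-context mapping, with tokens in a compact subset of $\RR^d$ and values in $\RR^{d'}$, is a uniform limit of transformers with embedding dimension $d+3d'$ and $d'$ scalar heads. We give a one-page proof. The target is approximated by a sum of terms $g(x)\exp(\int f\dd\mu)$, and each layer adds one term to a running total. Attention only has to compute a mean, so no analysis of the softmax is needed. The proof also lowers the embedding dimension to $d+d'+1$ and the number of heads to one. A variant of the construction proves the theorem of the same authors on masked attention, with the same improved bounds.
\end{abstract}

\section{Introduction}

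The weights of a transformer~\cite{vaswani} do not depend on the number of tokens it receives. One can therefore ask for a single network that approximates a given mapping on contexts of every length. Encoding a context as a probability measure~\cite{vuckovic,sander,castin} makes this question precise. Furuya, de Hoop and Peyr\'e~\cite{FHP} answered it with networks whose embedding dimension and number of heads do not depend on the accuracy either. This paper gives a simpler proof of their result.

\paragraph{Universality, from vectors to measures.}
Multilayer perceptrons (MLPs) with one hidden layer are universal on compact subsets of Euclidean space~\cite{leshno,pinkus}. A classical device in this subject is that the exponentials of linear forms span an algebra, to which the Stone--Weierstrass theorem applies~\cite{diaconis}. For functions of a measure, the linear forms are the averages $\int f\dd\mu$. Pevn\'y and Kova\v{r}\'ik~\cite{pevny} showed that sums of nonlinear functions of single averages are dense, and exponential algebras are used for networks on general spaces, including spaces of measures, in~\cite{kouritzin}. Our Proposition~\ref{prop:dense} is a version of these known facts. Related architectures appear in~\cite{zaheer,debie}.

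\paragraph{Averaging and narrow networks.}
Lanthaler, Li and Stuart~\cite{lanthaler} proved that averaging is the only nonlocal operation that a universal neural operator needs. Calvello, Kovachki, Levine and Stuart~\cite{calvello} transferred this to attention by choosing weights that make it compute an average. In both works the number of channels may grow with the accuracy. For ordinary networks, width can be traded for depth by carrying the input and a partial result through the layers~\cite{hanin,kidger}. We use this register construction, as does~\cite{FHP}.

\paragraph{Universality of transformers.}
For a fixed number of tokens, see Yun et al.~\cite{yun} and the recent treatment by de Feo~\cite{defeo}. For arbitrary contexts, the proof in~\cite{FHP} applies the Stone--Weierstrass theorem to sums of products of one-dimensional softmax attentions. To separate measures, it establishes the injectivity of a Laplace-like transform, through a recursion on moments and the Radon transform. It then spreads the output coordinates over $d'$ heads and evaluates the sum of products by two nested loops of approximate multiplications. The later work~\cite{FHP26} on causal transformers also separates measures by derivatives of log-Laplace transforms, and its fixed-width version follows the same scheme~\cite[Remark~2.5]{FHP26}. Other developments concern Lipschitz-constrained transformers~\cite{FMS} and unbounded token domains~\cite{FNC}. We know of no earlier proof of the fixed-width theorem that is simpler than the original one.

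\subsection{Our contributions}

Theorems~\ref{thm:main} and~\ref{thm:masked} below contain Theorems~1 and~2 of~\cite{FHP}, and their proofs use no result of that paper. The simplification comes from two choices.
\begin{itemize}
\item We apply a nonlinear function $f$ \emph{before} attention, and set the queries and keys to zero. Attention then returns $\int f\dd\mu$. These integrals determine $\mu$, so there is no transform to invert.
\item We exponentiate the averages. A product of such exponentials is again the exponential of \emph{one} average, so a term of the approximating sum costs one scalar head in one layer. The loop over factors, the register for partial products and the parallel heads all disappear.
\end{itemize}
Each ingredient has the precedents listed above. What we add is the observation that together they give the whole theorem, with smaller dimensions. In particular the number of heads need not grow with $d'$, a point left open in~\cite{FHP}. The masked case takes two more short lemmas, one of which shows that the hypotheses of~\cite[Theorem~2]{FHP} are more restrictive than they appear.

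\subsection{Notation}

Throughout, $d,d'\geq1$ and $\Omega\subset\RR^d$ is compact. The set $\Pp(\Omega)$ of Borel probability measures on $\Omega$ carries the weak$^*$ topology, which is compact and is metrized by the Wasserstein distance $W_2$. We write $T_\sharp\mu$ for the image of $\mu$ under $T$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the supremum norm.

We fix a continuous non-polynomial activation $\rho:\RR\to\RR$, for instance the ReLU. An MLP is a map $F_\xi(z)=A_2\,\rho(A_1z+b_1)+b_2$, with $\rho$ acting on each coordinate. As in~\cite{FHP}, its hidden width is unrestricted, and its input and output dimensions may differ. We use two classical approximation theorems.
\begin{itemize}
\item \emph{Stone--Weierstrass.} An algebra of real continuous functions on a compact metric space that contains the constants and separates points is uniformly dense in the continuous functions.
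\item \emph{Universality of MLPs}~\cite[Theorem~3.1]{pinkus}. On any compact subset of $\RR^p$, a continuous map $\RR^p\to\RR^q$ is a uniform limit of MLPs.
\end{itemize}

\section{Measure-theoretic in-context mappings}

We recall the model of~\cite{FHP}, and then single out the only attention layers that we need.

\subsection{Unmasked setting}

An in-context mapping is a function $\Lambda(\mu,x)$ of a context $\mu$ and a token $x$, Borel in $x$. A finite list $x_1,\dots,x_n$ corresponds to $\mu=\frac1n\sum_i\delta_{x_i}$. An attention layer on $\RR^{\din}$ with $H$ heads is
\begin{equation}\label{eq:attention}
\Gamma_\theta(\mu,x)\eqdef x+\sum_{h=1}^H W^h\,
\frac{\int e^{\dotp{Q^hx}{K^hy}/\sqrt k}\,V^hy\dd\mu(y)}{\int e^{\dotp{Q^hx}{K^hy}/\sqrt k}\dd\mu(y)},
\end{equation}
where $\theta$ collects the matrices $Q^h,K^h\in\RR^{k\times\din}$, $V^h\in\RR^{\dhead\times\din}$ and $W^h\in\RR^{\din\times\dhead}$. A layer moves all the tokens of the context, so in-context mappings are composed by the rule
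\[
(\Lambda_2\diamond\Lambda_1)(\mu,x)\eqdef\Lambda_2\big(\Lambda_1(\mu,\cdot)_\sharp\mu,\ \Lambda_1(\mu,x)\big).
\]
For a map $F$ that ignores the context, $F\diamond\Lambda=F\circ\Lambda$. A \emph{transformer} is a composition
\begin{equation}\label{eq:transformer}
T=F_{\xi_L}\diamond\Gamma_{\theta_L}\diamond\dots\diamond F_{\xi_1}\diamond\Gamma_{\theta_1}.
\end{equation}

\subsection{Masked setting}

Each token now has a time $t\in[0,1]$, and a context is a probability measure $\mu$ on $\OmegaT\eqdef\Omega\times[0,1]$, with time marginal $\bar\mu$. Let $\Pp_+(\OmegaT)$ be the set of contexts with $\bar\mu(\{0\})>0$. For such a context, the masked measure and its space marginal are
\[
\dd\mu_t(y,s)\eqdef\frac{1_{[0,t]}(s)}{\bar\mu([0,t])}\dd\mu(y,s),
\qquad
\hat\mu_t\eqdef\big((y,s)\mapsto y\big)_\sharp\,\mu_t .
\]
Masked attention is $\Gamma_\theta(\mu,x,t)\eqdef\Gamma_\theta(\hat\mu_t,x)$, which amounts to restricting both integrals in~\eqref{eq:attention} to times $s\le t$. Composition leaves the times unchanged:
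\[
(\Lambda_2\diamond\Lambda_1)(\mu,x,t)\eqdef\Lambda_2\big(\mu',\Lambda_1(\mu,x,t),t\big),
\qquad
\mu'\eqdef\big((y,s)\mapsto(\Lambda_1(\mu,y,s),s)\big)_\sharp\,\mu .
\]
With these conventions, \eqref{eq:transformer} defines a \emph{masked transformer} on $\Pp_+(\OmegaT)\times\OmegaT$.

\subsection{Uniform attention}

We call an attention layer \emph{uniform} if $H=k=\dhead=1$ and $Q=K=0$. All the exponentials in~\eqref{eq:attention} are then equal to $1$. Define the mean of a bounded in-context mapping by
\[
E\Lambda(\mu,x)\eqdef\int\Lambda(\mu,y)\dd\mu(y)
\qquad\text{or}\qquad
E\Lambda(\mu,x,t)\eqdef\int\Lambda(\mu,y,s)\dd\mu_t(y,s),
\]
in the unmasked and the masked setting respectively. In both settings, a uniform layer $\Gamma$ satisfies
\begin{equation}\label{eq:uniform}
\Gamma\diamond\Lambda=\Lambda+WV\,E\Lambda,
\qquad\text{and}\qquad
\|E\Lambda\|\le\|\Lambda\| .
\end{equation}
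Thus $\Lambda\mapsto\Gamma\diamond\Lambda$ is a bounded \emph{linear} operator for the supremum norm.

\section{Universality in the unmasked case}

\subsection{Statement of the result and discussion}

\begin{theorem}\label{thm:main}
For every continuous $\Lambda^\star:\Pp(\Omega)\times\Omega\to\RR^{d'}$ and every $\varepsilon>0$, there is a transformer $T$ such that
\[
\forall(\mu,x)\in\Pp(\Omega)\times\Omega,\qquad|T(\mu,x)-\Lambda^\star(\mu,x)|\le\varepsilon .
\]
Its attention layers are uniform, so that $H=k=\dhead=1$, and they have $\din\le d+d'+1$.
\end{theorem}

Theorem~1 of~\cite{FHP} is the same approximation statement with $k=\dhead=1$, $H\le d'$ and $\din\le d+3d'$, so it follows at once. Neither theorem bounds the depth or the size of the MLPs. The two constructions divide the work differently. In~\cite{FHP} the softmax produces the nonlinear features and the MLPs multiply them, whereas here all the nonlinearity is in the MLPs.

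\subsection{Proof of Theorem~\ref{thm:main}}

We first approximate the target by a sum in which each term involves a single average.

\begin{proposition}\label{prop:dense}
Every continuous map $\Pp(\Omega)\times\Omega\to\RR^{d'}$ is a uniform limit of finite sums
\begin{equation}\label{eq:sum}
S(\mu,x)=\sum_{n=1}^N g_n(x)\,e^{\int f_n\dd\mu},
\end{equation}
where $f_n:\RR^d\to\RR$ and $g_n:\RR^d\to\RR^{d'}$ are continuous.
\end{proposition}

\begin{proof}
We may assume $d'=1$, by approximating each coordinate and adding the resulting sums, each multiplied by its basis vector. The sums~\eqref{eq:sum} are continuous on the compact space $\Pp(\Omega)\times\Omega$ and include the constants. They form an algebra, because $e^{\int f\dd\mu}\,e^{\int\tilde f\dd\mu}=e^{\int(f+\tilde f)\dd\mu}$. They separate points, because distinct tokens are distinguished by some $g(x)$, and distinct measures by some $\int f\dd\mu$. The Stone--Weierstrass theorem concludes.
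\end{proof}

Next we compute $S$ exactly, one term per layer, allowing for the moment any continuous maps in place of the MLPs. A hidden token is a triple $(x,u,w)\in\RR^d\times\RR\times\RR^{d'}$, made of the input, a scalar to be averaged, and the running total. Let $\Gamma$ be the uniform layer with $V(x,u,w)=u$ and $W=V^\top$. It adds to $u$ the mean of the $u$-coordinate over the context, and leaves $x$ and $w$ unchanged.

\begin{lemma}\label{lem:exact}
Given a sum~\eqref{eq:sum}, define
\begin{align*}
F_0(x)&\eqdef\big(x,\ f_1(x),\ 0\big),\\
F_n(x,u,w)&\eqdef\big(x,\ f_{n+1}(x),\ w+g_n(x)\,e^{u-f_n(x)}\big)\qquad(1\le n<N),\\
F_N(x,u,w)&\eqdef w+g_N(x)\,e^{u-f_N(x)} .
\end{align*}
Then $S=F_N\diamond\Gamma\diamond\dots\diamond F_1\diamond\Gamma\diamond F_0$.
\end{lemma}

\begin{proof}
Let $S_n$ be the sum of the first $n$ terms of $S$, with $S_0=0$. Suppose that after $F_{n-1}$ every token $x\in\Omega$ has become $(x,f_n(x),S_{n-1}(\mu,x))$, as is the case for $n=1$. The current context is the image of $\mu$ under this map, so its $u$-coordinate has mean $\int f_n\dd\mu$. The next two maps therefore act by
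\[
\big(x,\,f_n(x),\,S_{n-1}\big)
\ \xmapsto{\ \Gamma\ }\
\big(x,\,f_n(x)+{\textstyle\int} f_n\dd\mu,\,S_{n-1}\big)
\ \xmapsto{\ F_n\ }\
\big(x,\,f_{n+1}(x),\,S_n\big).
\]
For $n=N$, the second arrow returns only $S_N=S$.
\end{proof}

It remains to replace the continuous maps by MLPs.

\begin{lemma}\label{lem:mlp}
In either setting, an alternating composition of uniform attention layers and continuous maps between Euclidean spaces, ordered as in~\eqref{eq:transformer}, is a uniform limit of transformers with the same attention layers.
\end{lemma}

\begin{proof}
All such compositions are bounded, by~\eqref{eq:uniform} and the compactness of $\Omega$. We use induction on the depth, starting from the empty composition, which returns $x$. Suppose that transformers $T_j$ converge uniformly to $\Lambda$, and append a uniform layer $\Gamma'$ and a continuous map $F$. By~\eqref{eq:uniform}, $U_j\eqdef\Gamma'\diamond T_j$ converges uniformly to $U\eqdef\Gamma'\diamond\Lambda$. In particular, $U$ and all the $U_j$ take values in one closed ball $B$. Choose an MLP $F_{\xi_j}$ within $1/j$ of $F$ on $B$. Since $F$ is uniformly continuous on $B$,
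\[
\|F_{\xi_j}\circ U_j-F\circ U\|\le 1/j+\|F\circ U_j-F\circ U\|\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:dense} gives $S$ with $\|S-\Lambda^\star\|\le\varepsilon/2$. Write $S$ as in Lemma~\ref{lem:exact}, and insert before $F_0$ the uniform layer on $\RR^d$ with $W=0$, which is the identity. Lemma~\ref{lem:mlp} gives a transformer $T$ with $\|T-S\|\le\varepsilon/2$. Its attention layers are uniform and act on $\RR^d$ or $\RR^{d+1+d'}$.
\end{proof}

\section{Universality in the masked case}

\subsection{Hypotheses and statement of the results}

The next two definitions are those of~\cite{FHP}. We fix $C>0$ and $\sigma\in(0,1)$.

\begin{definition}[Lipschitz contexts]
The set $\Lip$ consists of the $\mu\in\Pp(\OmegaT)$ that satisfy $\bar\mu(\{0\})\ge\sigma$ and have a disintegration $\dd\mu(y,s)=\dd\mu(y|s)\dd\bar\mu(s)$ with $W_2(\mu(\cdot|s),\mu(\cdot|s'))\le C|s-s'|$ for all $s,s'\in[0,1]$. It carries the weak$^*$ topology.
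\end{definition}

\begin{definition}[Causal identifiable map]
A map $\Lambda$ on $\Lip\times\OmegaT$ is \emph{causal} if $\Lambda(\mu,x,t)=\Lambda(\mu_t,x,t)$ for all $(\mu,x,t)$. It is \emph{identifiable} if $\Lambda(\mu_t,\cdot,t)=\Lambda(\mu_{t'},\cdot,t')$ whenever $\mu_t=\mu_{t'}$.
\end{definition}

\begin{theorem}\label{thm:masked}
For every continuous, causal and identifiable $\Lambda^\star:\Lip\times\OmegaT\to\RR^{d'}$ and every $\varepsilon>0$, there is a masked transformer $T$ such that
\[
\forall(\mu,x,t)\in\Lip\times\OmegaT,\qquad|T(\mu,x,t)-\Lambda^\star(\mu,x,t)|\le\varepsilon .
\]
Its attention layers are uniform and have $\din\le d+d'+1$.
\end{theorem}

This is~\cite[Theorem~2]{FHP} with smaller dimensions. Continuity in $t$ is a strong hypothesis here, because $\mu_t$ jumps at the positive atoms of $\bar\mu$. Lemma~\ref{lem:rigid} shows that it forces the target to see the context only through $\hat\mu_0$. We therefore also record a statement for targets that depend on the whole prefix. It needs neither the Lipschitz condition nor the lower bound $\sigma$.

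\begin{proposition}\label{prop:prefix}
If $G:\Pp(\Omega)\times\Omega\to\RR^{d'}$ is continuous, then $(\mu,x,t)\mapsto G(\hat\mu_t,x)$ is a uniform limit, on $\Pp_+(\OmegaT)\times\OmegaT$, of masked transformers with uniform layers and $\din\le d+d'+1$.
\end{proposition}

\begin{proof}
Approximate $G$ by a sum $S$ as in~\eqref{eq:sum}, and run the network of Lemma~\ref{lem:exact} with the mask. Its $n$-th attention layer now adds $Ef_n=\int f_n\dd\hat\mu_t$ to $u$, so the output is $S(\hat\mu_t,x)$. Lemma~\ref{lem:mlp} concludes.
\end{proof}

\begin{remark}[Sharpness of the continuity hypothesis]
Theorem~\ref{thm:masked} becomes false if the target is only assumed to be a continuous function of $(\mu_t,x)$. Take $\Lambda^\star(\mu,x,t)=\int s\dd\mu_t(y,s)$ and $\mu=\delta_{x_0}\otimes(\sigma\delta_0+(1-\sigma)\delta_1)$. The two tokens are equal and stay equal after every layer. Hence any masked transformer has the same value at $(\mu,x_0,0)$ and $(\mu,x_0,1)$, where the target equals $0$ and $1-\sigma$. A related obstruction is proved in~\cite{FHP26}. The example also shows that attention does not separate the pairs $(\mu_t,x)$. For this reason we do not apply the Stone--Weierstrass theorem on the space of such pairs, as is proposed in~\cite[Section~4.2]{FHP}.
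\end{remark}

\begin{remark}[Time as an input]
The obstruction disappears if each token carries its time as a coordinate, as in~\cite{FHP26}. Apply Proposition~\ref{prop:prefix} to the token domain $\OmegaT\subset\RR^{d+1}$ and to the image of $\mu$ under $(y,s)\mapsto((y,s),s)$. The masked space marginal of this context is $\mu_t$. So every target $G(\mu_t,x,t)$, with $G$ continuous on $\Pp(\OmegaT)\times\OmegaT$, can be approximated with one head and $\din\le d+d'+2\le d+3d'$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:masked}}

We first identify the targets.

\begin{lemma}\label{lem:rigid}
Under the hypotheses of Theorem~\ref{thm:masked}, $\Lambda^\star(\mu,x,t)=G(\hat\mu_0,x)$ for a continuous map $G:\Pp(\Omega)\times\Omega\to\RR^{d'}$.
\end{lemma}

\begin{proof}
Causality and identifiability give $\Lambda^\star(\mu,x,t)=\Lambda^\star(\mu,x,t')$ whenever $\mu_t=\mu_{t'}$. If $\bar\mu$ has finite support, the continuous function $t\mapsto\Lambda^\star(\mu,x,t)$ thus takes finitely many values, so it is constant.

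Such contexts are dense in $\Lip$. Indeed, given $\mu$, keep its conditional measures $\mu(\cdot|s)$ and replace $\bar\mu$ by its image under $r_j(s)\eqdef\lfloor js\rfloor/j$. This defines $\mu^j\in\Lip$. For $\varphi$ continuous on $\OmegaT$, the function $\psi(s)\eqdef\int\varphi(y,s)\dd\mu(y|s)$ is continuous, so
\[
\int\varphi\dd\mu^j=\int\psi\circ r_j\dd\bar\mu\longrightarrow\int\psi\dd\bar\mu=\int\varphi\dd\mu .
\]
By continuity and then causality, $\Lambda^\star(\mu,x,t)=\Lambda^\star(\mu,x,0)=\Lambda^\star(\mu_0,x,0)$ for every $\mu\in\Lip$. Since $\mu_0=\hat\mu_0\otimes\delta_0$, we take $G(\nu,x)\eqdef\Lambda^\star(\nu\otimes\delta_0,x,0)$. This is continuous because $\nu\mapsto\nu\otimes\delta_0$ maps $\Pp(\Omega)$ continuously into $\Lip$.
\end{proof}

The network must therefore compute averages against $\hat\mu_0$. Repeated masked averaging does so, by Doeblin's contraction argument for Markov chains (see~\cite[Chapter~16]{meyn}).

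\begin{lemma}\label{lem:doeblin}
Fix $\mu\in\Pp(\OmegaT)$ with $\bar\mu(\{0\})\ge\sigma$. For bounded Borel $h:\OmegaT\to\RR$, set
$Ph(x,t)\eqdef\frac12\big(h(x,t)+\int h\dd\mu_t\big)$. Then, for every integer $J\ge0$,
\[
\Big\|P^Jh-\int h\dd\mu_0\Big\|\le2\,(1-\sigma/2)^J\,\|h\| .
\]
\end{lemma}

\begin{proof}
Suppose first that $\int h\dd\mu_0=0$. Then $Ph=h/2$ at time $0$, so $\int Ph\dd\mu_0=0$ as well. The measure $\mu_t-\sigma\mu_0$ is nonnegative and has mass $1-\sigma$, whence
\[
\Big|\int h\dd\mu_t\Big|=\Big|\int h\dd(\mu_t-\sigma\mu_0)\Big|\le(1-\sigma)\|h\| .
\]
Thus $\|Ph\|\le(1-\sigma/2)\|h\|$, and this bound can be iterated. In general, apply it to $h-\int h\dd\mu_0$, which has norm at most $2\|h\|$, and use that $P$ fixes constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:masked}]
Take $G$ from Lemma~\ref{lem:rigid}, and $S$ from Proposition~\ref{prop:dense} with $\|S-G\|\le\varepsilon/3$. By~\eqref{eq:uniform}, the masked layer $\Gamma$ followed by $D(x,u,w)\eqdef(x,u/2,w)$ applies $P$ to the $u$-coordinate, viewed as a function of $(x,t)$, and changes nothing else. In the network of Lemma~\ref{lem:exact}, replace each $\Gamma$ by $J\geq1$ copies of $D\diamond\Gamma$, and each $e^{u-f_n(x)}$ by $e^u$. By the same induction, the output is
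\[
\sum_{n=1}^N g_n(x)\,e^{P^Jf_n(x,t)},
\]
where $f_n$ is regarded as a function on $\OmegaT$. By Lemma~\ref{lem:doeblin}, for $J$ large this is within $\varepsilon/3$ of $S(\hat\mu_0,x)$, uniformly on $\Lip\times\OmegaT$. Merge each $F_n$, $n\ge1$, with the $D$ that precedes it, and insert the identity layer before $F_0$. Lemma~\ref{lem:mlp} then gives a masked transformer within a further $\varepsilon/3$.
\end{proof}

\section*{Conclusion and Discussion}

Universality with a fixed embedding dimension requires very little from attention. It is enough to average one scalar per layer, and the same attention weights serve at every depth after the first. The theorem therefore does not distinguish softmax attention from mean pooling. An advantage of learned queries and keys would have to show in the depth or in the size of the MLPs, and our proof, like that of~\cite{FHP}, gives no bound on either. We also do not claim that the dimension $d+d'+1$ is optimal.

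\end{document}
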